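# MINIMAX ESTIMATION OF A MEAN VECTOR WHEN THE COMPACT SET IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ i.i.d. observations in a known compact subset of a Hilbert space, the minimax estimator of the mean under squared error loss shrinks $\bar X$ toward the centre of the set. It is shown that the set need not be known. One explicit estimator has, on every fixed compact set, a maximum risk equal to the minimax risk times $1+o(n^{-1/2})$. The corresponding factor for $\bar X$ is $1+2n^{-1/2}+n^{-1}$. In $R^d$ with $d\ge2$, the least relative excess risk that can be guaranteed on all compact sets at once is, up to absolute constants,
$$\min\left\{\frac{d^2}{n\log^2n},\ \frac{d}{n\log n},\ \frac1{\sqrt n}\right\}.$$
Thus the leading gain over $\bar X$ can be recovered in full, uniformly over sets, if and only if $d=o(\sqrt n\log n)$. On the line, the excess is positive but exponentially small in $\sqrt n\log n$.

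## Keywords and phrases

Minimax decision rule; unknown support; adaptive estimation; second order risk; smallest enclosing ball; Steiner point; conjugate prior.

## 1. Introduction

Dykstra (1990), following Hodges and Lehmann (1950) and Bühlmann (1976), found a minimax estimator of the mean for the class of all distributions on a compact set.

Specifically, let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ in a compact subset $\mathscr X$ of a Hilbert space, and let the loss be $\|\hat\mu-\mu\|^2$. If the smallest ball containing $\mathscr X$ has centre $c$ and radius $R$, then
$$\frac{n\bar X+\sqrt n\,c}{n+\sqrt n}$$
is minimax among all estimators, and the minimax risk is $R^2/(1+\sqrt n)^2$. The maximum risk of $\bar X$ is $R^2/n$, which is larger by the factor $1+2/\sqrt n+1/n$.

This rule requires an accurate knowledge of $\mathscr X$, which an actuary seldom has. Substituting a larger set does not solve the problem: once its radius exceeds $R(1+1/\sqrt n)$, the guarantee is worse than that of $\bar X$. Estimating $c$ is delicate, because the estimate is correlated with $\bar X$ and this correlation can cancel the gain. It is therefore natural to ask whether the gain comes from prior information or can be obtained from the sample alone.

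To measure the cost of not knowing the set, let $\Pi(n,d)$ be the infimum of the numbers $\pi$ for which a single measurable estimator $\delta$ satisfies
$$E_P\|\delta-\mu_P\|^2\le(1+\pi)\frac{R^2}{(1+\sqrt n)^2}\tag{1.1}$$
for every compact $\mathscr X\subset R^d$, with its own radius $R$, and every $P$ on $\mathscr X$. Dykstra's theorem and the sample mean give
$$0\le\Pi(n,d)\le 2/\sqrt n+1/n.$$

In this paper we show that $c$ may be replaced by a weighted average of the centres of the initial segments $\{X_1,\dots,X_j\}$ of the sample. On each fixed compact subset of a Hilbert space, the resulting rule satisfies (1.1) with $\pi=o(n^{-1/2})$ (Theorem 2.1). We then prove that, for all $n\ge2$ and $d\ge2$,
$$\Pi(n,d)\asymp\min\left\{\frac{d^2}{n\log^2n},\ \frac{d}{n\log n},\ \frac1{\sqrt n}\right\},$$
and that $\log(1/\Pi(n,1))\asymp\sqrt n\log n$ for large $n$ (Theorem 2.3). Here $\asymp$ denotes equality up to absolute constant factors. Finally, if $d/(\sqrt n\log n)\to\infty$, only a vanishing fraction of the gain can be recovered uniformly (Theorem 2.4). The constants in our bounds are large, and we have not tried to optimize them.

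Second order minimax theory for a known parameter region goes back to Levit (1980) and Bickel (1981). Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) give exact and second order results for randomized experiments whose outcomes have known bounds. We know of no earlier result that attains the Hodges–Lehmann gain with unknown support. The tools that we borrow are credited in Section 4.

## 2. Results

We work in a real separable Hilbert space. For a nonempty compact set $S$, put
$$g_S(z)=\max_{x\in S}\|x-z\|,\qquad r(S)=\min_z g_S(z),$$
and let $c(S)$ be the minimizer. By Lemmas 2.1–2.3 of Dykstra (1990), $r(S)^2$ is the largest variance $E\|X-EX\|^2$ of a distribution on $S$. It is attained by a distribution with mean $c(S)$ which is carried by the sphere $\|x-c(S)\|=r(S)$. Averaging $\|x-z\|^2$ under this distribution gives
$$g_S(z)^2\ge r(S)^2+\|z-c(S)\|^2.\tag{2.1}$$
Applying this to a subset of $S$ with $z=c(S)$, we obtain
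$$\|c(S)-c(S')\|^2\le r(S)^2-r(S')^2\qquad(S'\subset S).\tag{2.2}$$

Throughout, $n\ge2$, the observations lie in a compact set $\mathscr X$, and $R=r(\mathscr X)$, $c=c(\mathscr X)$. Note that $\|X_i-\mu\|\le2R$ and $\sigma^2=E\|X_i-\mu\|^2\le R^2$. We write
$$S_j=\{X_1,\dots,X_j\},\qquad m=\lceil\sqrt n\,\rceil,\qquad L=\sum_{j=m}^n\frac1j\ \ge\ \frac13\log n .$$

All of our estimators have the form
$$\delta=\frac{n\bar X+\sqrt n\,\sum_{j=m}^np_jZ_j}{n+\sqrt n},\tag{2.3}$$
where $Z_j$ is a bounded symmetric function of $X_1,\dots,X_j$ and the $p_j$ are nonnegative constants with sum one. Put
$$q_j=p_m+\dots+p_j,\qquad C_j=jE\langle X_j-\mu,Z_j\rangle .$$
Since $C_j=E\langle\sum_{i\le j}(X_i-\mu),Z_j-c\rangle$, we always have
$$C_j\le\sqrt j\,R\,\sup\|Z_j-c\|.\tag{2.4}$$

The first lemma lets us charge the covariances $C_j$ to the growth of the sample radius.

**Lemma 2.1.** Suppose that $E\|X_j-Z_j\|^2\le\psi_j+b_j$ and $C_j\le D_j$ for $m\le j\le n$, where $D_j\ge0$ and $\psi_n\le R^2$. Then
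$$(1+\sqrt n)^2E\|\delta-\mu\|^2-R^2\le\sum_{j\ge m}p_jb_j+\frac{4p_mD_m}{\sqrt n}+\sum_{j>m}\left\{\frac{4p_jD_j}{\sqrt n}-q_{j-1}(\psi_j-\psi_{j-1})\right\}.$$

**Proof.** With $Z=\sum p_jZ_j$, we have
$$(1+\sqrt n)(\delta-\mu)=\sqrt n(\bar X-\mu)+(Z-\mu).$$
Symmetry gives $E\langle\bar X-\mu,Z_j\rangle=C_j/n$. Expanding $\|X_j-Z_j\|^2$ about $\mu$ gives
$$E\|Z_j-\mu\|^2=E\|X_j-Z_j\|^2-\sigma^2+2C_j/j.$$
By convexity of the squared norm, and because $j\ge\sqrt n$,
$$\begin{aligned}(1+\sqrt n)^2E\|\delta-\mu\|^2&\le\sigma^2+\sum p_j\left\{\frac{2C_j}{\sqrt n}+E\|Z_j-\mu\|^2\right\}\\&\le\sum p_j\left\{\psi_j+b_j+\frac{4D_j}{\sqrt n}\right\}.\end{aligned}$$
Summation by parts gives $\sum p_j\psi_j=\psi_n-\sum_{j>m}q_{j-1}(\psi_j-\psi_{j-1})$, and the result follows. □

We say that $\mathscr X$ has *type* $(k,\varepsilon)$ if either of the following holds:

(i) $\varepsilon=0$ and $\mathscr X$ lies in an affine subspace of dimension $k-1$;

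(ii) $\mathscr X$ is a union of $k$ sets of diameter at most $\varepsilon R$.

If $R>0$, compactness ensures that (ii) holds for every $\varepsilon>0$ with some finite $k$.

**Lemma 2.2.** Let $\mathscr X$ have type $(k,\varepsilon)$, and let $S=\{x_1,\dots,x_j\}\subset\mathscr X$ with $j\ge2$. Let $S^{(i)}=\{x_l:l\ne i\}$ and $e_i=c(S)-c(S^{(i)})$. Then there is a set $I$ of at most $k$ indices such that
$$\sum_{i\notin I}\|e_i\|\le\varepsilon R.$$

**Proof.** Let $w_1,\dots,w_j$ be weights of maximal variance on $x_1,\dots,x_j$. If $w_i=0$, then $r(S^{(i)})=r(S)$, and $e_i=0$ by (2.2). In case (i), Carathéodory's theorem lets us take at most $k$ weights to be positive, and we let $I$ consist of their indices.

In case (ii), take the $k$ sets to be disjoint. Let $I$ consist of the indices of positive weight whose set contains no point $x_l$ with $l\neq i$ and $w_l>0$. If $i\notin I$ and $w_i>0$, transfer the weight $w_i$ to such a point $x_l$. The new distribution is carried by $S^{(i)}$ and lies on the same sphere. Its mean has moved by $w_i(x_l-x_i)$, so its variance is $r(S)^2-w_i^2\|x_l-x_i\|^2$. By (2.2), $\|e_i\|\le w_i\varepsilon R$. Now sum over $i$. □

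Take $Z_j=c(S_j)$, $\psi_j=E\,r(S_j)^2$ and $b_j=0$. Since $X_i$ is independent of $S_j^{(i)}$,
$$C_j=\sum_{i\le j}E\langle X_i-\mu,e_i\rangle\le2R\,E\sum_{i\le j}\|e_i\|.$$
By (2.2), $\|e_i\|\le R$ and $E\sum_i\|e_i\|^2\le j(\psi_j-\psi_{j-1})$. Lemma 2.2 and the Cauchy–Schwarz inequality therefore allow us to take
$$D_m=2(\varepsilon+k)R^2,\qquad D_j=2\varepsilon R^2+2R\sqrt{kj(\psi_j-\psi_{j-1})}\quad(j>m).$$

Define the weights by
$$q_j=(t_j/L)^2,\qquad t_j=\sum_{i=m}^j\frac1i,\tag{2.5}$$
and call the resulting estimator $\delta^*$. For $j>m$ we have $t_j\le2t_{j-1}$. Hence $p_j\le3t_{j-1}/(jL^2)$ and $jp_j^2/q_{j-1}\le9/(jL^2)$.

In Lemma 2.1, the terms containing $\varepsilon$ add up to $8\varepsilon R^2/\sqrt n$. By the inequality $Ax-Bx^2\le A^2/(4B)$, the remaining terms with $j>m$ add up to at most
$$\frac{16kR^2}{n}\sum_{j>m}\frac{jp_j^2}{q_{j-1}}\le\frac{144kR^2}{nL}.$$
The remaining term with $j=m$ is $8kR^2/(\sqrt n\,m^2L^2)$. This is at most $8kR^2/(nL)$, since $mL\ge1$. We have arrived at the first result.

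**Theorem 2.1.** Let $\delta^*$ be the estimator (2.3) with $Z_j=c(S_j)$ and the weights (2.5). If $\mathscr X$ is compact and has type $(k,\varepsilon)$, then for every $P$ on $\mathscr X$,
$$E_P\|\delta^*-\mu_P\|^2\le\frac{R^2}{(1+\sqrt n)^2}\left(1+\frac{8\varepsilon}{\sqrt n}+\frac{152k}{nL}\right).$$
In particular, on every fixed compact set, the maximum risk of $\delta^*$ is the minimax risk times $1+o(n^{-1/2})$. Also, $\Pi(n,d)\le152(d+1)/(nL)$.

The estimator $\delta^*$ does not involve $\mathscr X$, $k$ or $\varepsilon$. It lies in the convex hull of the data, and it commutes with translations, rotations and changes of scale. Averaging it over the orderings of the sample cannot increase its risk.

When $d$ is small compared with $\log n$, we obtain a better bound by smoothing the centres. For a finite set $S\subset R^d$ and $\|\xi\|<1$, let
$$\phi_S(\xi)=\min_z\{g_S(z)-\langle\xi,z\rangle\}.$$
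For $0<h\le\frac12$ and $U$ uniform on the unit sphere, put
$$r_h(S)=E\,\phi_S(hU),\qquad c_h(S)=-\frac dh\,E[U\phi_S(hU)].$$

**Lemma 2.3.** The function $r_h(S)$ is nondecreasing in $S$ and nonincreasing in $h$. Writing $r=r(S)$, we have

(a) $(1-h^2)r\le r_h(S)\le r$;

(b) $\|c_h(S)-c(S)\|\le\frac83hr$ and $g_S(c_h(S))^2\le(1+8h^2)r^2$;

(c) $\|c_h(S)-c_h(S')\|\le\dfrac dh\{r_h(S)-r_h(S')\}$ for $S'\subset S$.

**Proof.** If $S'\subset S$, then $\phi_S\ge\phi_{S'}$. This gives (c) and the monotonicity in $S$. Since $\phi_S$ is concave, $h\mapsto E\phi_S(hU)$ is concave and even, and hence nonincreasing for $h>0$.

For $\|\xi\|\le h$, inequality (2.1) and the choice $z=c(S)$ give
$$r\sqrt{1-h^2}=\min_{t\ge0}\left\{\sqrt{r^2+t^2}-ht\right\}\le\phi_S(\xi)+\langle\xi,c(S)\rangle\le r.$$
This proves (a).

Let $z$ attain the minimum defining $\phi_S(\xi)$, and put $t=\|z-c(S)\|$. Then
$$\sqrt{r^2+t^2}\le g_S(z)\le r+ht.$$
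It follows that $t\le2hr/(1-h^2)\le\frac83hr$ and $g_S(z)\le(1+\frac83h^2)r$. For almost every $\xi$, the minimizer equals $-\nabla\phi_S(\xi)$. By the divergence theorem, $c_h(S)$ is the average of these minimizers over the ball $\|\xi\|\le h$. Convexity of $g_S$ now gives (b). □

Put $u_m=112d/\sqrt n$, $u_j=u_{j-1}+1/j$ and $T=u_n$. Then $T\ge L$ and $u_j\le2u_{j-1}$. Choose
$$q_j=(u_j/T)^3,\qquad h_m=\tfrac12,\qquad h_j=\frac{56d}{\sqrt n\,u_{j-1}}\quad(j>m),$$
so that the $h_j$ are nonincreasing. Let
$$Z_j=c_{h_j}(S_j),\qquad\psi_j=R\,E\,r_{h_j}(S_j).$$
By (a) and (b), we may take $b_j=9h_j^2R^2$.

For $j>m$, we use the independence of $X_j$ and $S_{j-1}$, then (c), and then the monotonicity in $h$. This gives
$$C_j=jE\langle X_j-\mu,\ c_{h_j}(S_j)-c_{h_j}(S_{j-1})\rangle\le\frac{2dj}{h_j}(\psi_j-\psi_{j-1}).$$
Take the right side as $D_j$. Since $p_j\le7u_{j-1}^2/(jT^3)$, every term in braces in Lemma 2.1 is nonpositive, and
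$$\sum_{j>m}p_jh_j^2\le\frac{7\cdot56^2d^2}{nT^2}.$$
By (2.2) and (b), $\|Z_m-c\|\le\frac73R$. Using (2.4), the terms with $j=m$ contribute at most
$$12p_mR^2\le12(u_m/T)^2R^2.$$
The relative excess risk is therefore at most an absolute constant times $d^2/(nL^2)$.

On the line, no smoothing is needed. Here $Z_j=c(S_j)$ is the midrange, and $|Z_j-Z_{j-1}|=r(S_j)-r(S_{j-1})$. With $\psi_j=R\,E\,r(S_j)$ and $b_j=0$, we may take $D_j=2j(\psi_j-\psi_{j-1})$ for $j>m$. By (2.4), we may take $D_m=\sqrt m\,R^2$. Define the weights by
$$q_n=1,\qquad q_j=q_{j-1}\left(1+\frac{\sqrt n}{8j}\right).\tag{2.6}$$
Every term in braces in Lemma 2.1 now vanishes. Since $\log(1+x)\ge8x/9$ for $0\le x\le1/8$, the relative excess risk is at most
$$4p_m\le4\exp\{-\sqrt n(L-1/m)/9\}.$$
The two calculations give the next theorem.

**Theorem 2.2.** There is an absolute constant $K$ such that $\Pi(n,d)\le Kd^2/(n\log^2n)$ for all $n\ge2$ and $d\ge1$. On the line, the estimator (2.3) with the midranges and the weights (2.6) satisfies (1.1) with $\pi=5e^{-\sqrt nL/9}$.

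We turn to lower bounds. Note that $\Pi(n,d)$ is nondecreasing in $d$, because an estimator can be restricted to a subspace and projected onto it.

First let $d=1$. Any estimator satisfying (1.1) equals $1$ at the sample $(1,\dots,1)$, as the case $\mathscr X=\{1\}$ shows. On $\mathscr X=\{-1,1\}$, give $P\{1\}$ the beta prior with both parameters $\sqrt n/2$. The Bayes rule is $n\bar X/(n+\sqrt n)$, and its risk is constantly $(1+\sqrt n)^{-2}$. At the sample $(1,\dots,1)$, it differs from $1$ by $(1+\sqrt n)^{-1}$. Thus $\Pi(n,1)$ is at least the marginal probability of that sample:
$$\Pi(n,1)\ge\prod_{i=0}^{n-1}\frac{\sqrt n/2+i}{\sqrt n+i}\ge\exp\{-1-\sqrt n\log(1+\sqrt n)\}.\tag{2.7}$$
The last step uses $1-x\ge e^{-2x}$ for $0\le x\le\frac12$.

In higher dimensions, we seek priors that are least favourable for the unit ball, but whose distributions nearly fit into smaller balls. Let $\nu$ be a finite measure on the unit sphere of $R^d$, with $0$ interior to the convex hull of its support. Put
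$$N(\eta)=\int e^{\langle\eta,x\rangle}\nu(dx),\qquad P_\eta(dx)=\frac{e^{\langle\eta,x\rangle}\nu(dx)}{N(\eta)}.$$
The mean of $P_\eta$ is $\mu_\eta=\nabla\log N(\eta)$. For $\theta>0$, give $\eta$ the prior density proportional to $N(\eta)^{-\theta}$. This prior is proper because $N$ grows exponentially.

**Lemma 2.4.** Under this prior, $E\|\mu_\eta\|^2=1/(1+\theta)$. Let $\alpha(\eta)\in[0,1]$ and unit vectors $v(\eta)$ be measurable. Suppose that
$$P_\eta\{\langle X,v\rangle<\alpha\}\le\gamma<1\quad\text{whenever }\alpha>0.$$
Then
$$\frac{1+\Pi(n,d)}{(1+\sqrt n)^2}\,(1-E\alpha^2)\ge\frac{\theta}{(1+\theta)(n+\theta)}-12n\gamma.$$

**Proof.** The Laplacian of $\log N$ is the variance of $P_\eta$, which is $1-\|\mu_\eta\|^2$. Integration by parts gives $E(1-\|\mu_\eta\|^2)=\theta E\|\mu_\eta\|^2$, which is the first claim.

The gradient of the posterior density integrates to zero. Hence the Bayes rule is $n\bar X/(n+\theta)$, as in Diaconis and Ylvisaker (1979). The Bayes risk is
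$$E\,\frac{n(1-\|\mu_\eta\|^2)+\theta^2\|\mu_\eta\|^2}{(n+\theta)^2}=\frac\theta{(1+\theta)(n+\theta)}.$$

Let $P'_\eta$ be $P_\eta$ conditioned on $\langle X,v\rangle\ge\alpha$, with $P'_\eta=P_\eta$ when $\alpha=0$. On the support of $P'_\eta$ we have $\|x-\alpha v\|^2\le1-\alpha^2$. An estimator satisfying (1.1) thus has risk at most $(1+\pi)(1-\alpha^2)/(1+\sqrt n)^2$ at $P'_\eta$. The same is true of its projection onto the unit ball, whose loss is at most 4.

The laws of the sample under $P_\eta$ and $P'_\eta$ differ by at most $n\gamma$ in total variation, and the means differ by at most $2\gamma$. The two risks of the projected estimator therefore differ by at most $4n\gamma+8\gamma\le12n\gamma$. Average over $\eta$ and compare with the Bayes risk. □

**Lemma 2.5.** Let $M=\lceil50\log n\rceil$, $2\le d\le M\sqrt n/4$ and $k=d-1$. Then
$$\Pi(n,d)\ge\frac{k^2}{100\cdot224^2\,nM(k+M)}-\frac{48}{n^3}.$$

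**Proof.** Put
$$\theta=\sqrt n,\qquad\rho=7\sqrt{M(k+M)},\qquad a=\frac{k}{32\theta\rho},\qquad b=\sqrt{1-a^2}.$$
Note that $a\rho\le M/128$ and $a<1$. Write $R^d=R\times R^k$. Let $e$ be a unit vector in $R^k$, and let $\lambda$ be the uniform distribution on the unit sphere of $R^k$.

Let $\nu$ put mass $\frac12$ at each of the points $(\pm b,ae)$, and mass $e^{-M}$, distributed according to $\lambda$, on the points $(0,y)$. For $\eta=(t,\xi)$,
$$N(\eta)=e^{a\langle\xi,e\rangle}\cosh(bt)+e^{-M}\Phi(\|\xi\|),$$
where
$$\Phi(s)=\int e^{s\langle y,e\rangle}\lambda(dy)=\sum_{i\ge0}\frac{(s^2/4)^i}{i!\,(k/2)_i}$$
and $(x)_i=x(x+1)\cdots(x+i-1)$.

*The length of $\xi$.* The Cauchy–Schwarz inequality gives $N(\eta/2)^2\le N(\eta)N(0)$. Hence
$$\int N^{-\theta/2}d\eta\le N(0)^{\theta/2}\,2^d\int N^{-\theta}d\eta,$$
that is, $E[N^{\theta/2}]\le2^dN(0)^{\theta/2}$. By Markov's inequality, with probability at least $1-2^{-d}\ge\frac34$,
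$$N(\eta)\le N(0)\,2^{4d/\theta}\le2^{M+1}\le e^M.$$
On this event $\Phi(\|\xi\|)\le e^{2M}$. The term $i=2M$ of the series shows that
$$\Phi(s)\ge\left(\frac{s^2}{16M(k+M)}\right)^{2M}>e^{2M}\qquad(s\ge\rho).$$
Thus $\|\xi\|\le\rho$ with probability at least $\frac34$.

*The direction of $\xi$.* Put $\omega=\xi/\|\xi\|$. Fix $t$ and $\|\xi\|\le\rho$. As $\omega$ varies, $N$ changes by a factor of at most $e^{2a\rho}$. The conditional density of $\omega$ with respect to $\lambda$ is therefore at most $e^{2\theta a\rho}=e^{k/16}$.

The series gives $\Phi(s)\le e^{s^2/(2k)}$, so Chernoff's bound yields $\lambda\{\langle y,e\rangle<-\frac12\}\le e^{-k/8}$. It follows that the event
$$G=\{\|\xi\|\le\rho,\ \langle\omega,e\rangle\ge-\tfrac12\}$$
has probability at least $\frac34(1-e^{-1/16})\ge\frac1{25}$.

*The cap.* On $G$, let $u=(\omega+e)/\|\omega+e\|$ and $v=(0,u)$. Then $\langle u,e\rangle=\langle u,\omega\rangle\ge\frac12$. In particular, both points $(\pm b,ae)$ satisfy $\langle x,v\rangle\ge a/2$.

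The component of $\xi$ along $u$ lies in $[0,\rho]$, and the orthogonal component has length at most $\frac78\|\xi\|$. Jensen's inequality gives $\Phi(\frac78s)\le\Phi(s)^{7/8}$. Also, $\Phi(\|\xi\|)\le e^MN(\eta)$ and $N(\eta)\ge e^{-a\rho}$. Therefore
$$\begin{aligned}P_\eta\{\langle X,v\rangle<a/2\}&\le\frac{e^{-M+a\rho/2}\,\Phi(\|\xi\|)^{7/8}}{N(\eta)}\\&\le e^{-M/8+a\rho/2}N(\eta)^{-1/8}\le e^{-M/8+5a\rho/8}\le e^{-M/10}\le n^{-5}.\end{aligned}$$

Apply Lemma 2.4 with $\alpha=a/2$ on $G$, $\alpha=0$ elsewhere, and $\gamma=n^{-5}$. For $\theta=\sqrt n$, the Bayes risk is $(1+\sqrt n)^{-2}$. We obtain
$$(1+\Pi)(1-a^2/100)\ge1-48n^{-3}.$$
Since $\Pi\ge0$, this gives $\Pi\ge a^2/100-48n^{-3}$, as claimed. □

For $n$ beyond an absolute constant, the term $48/n^3$ is at most half of the first term in Lemma 2.5. Moreover,
$$\frac{k^2}{M(k+M)}\ge\frac12\min\left\{\frac{k^2}{M^2},\frac kM\right\}.$$
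If $d>M\sqrt n/4$, we apply the lemma in dimension $\lfloor M\sqrt n/4\rfloor$ and obtain a lower bound of order $n^{-1/2}$. The finitely many remaining values of $n$ are covered by (2.7) and the monotonicity in $d$. These lower bounds match Theorem 2.1, Theorem 2.2 and the bound given by $\bar X$, which establishes the main result.

**Theorem 2.3.** There are absolute constants $K_1,K_2>0$ such that, for all $n\ge2$ and $d\ge2$,
$$K_1\le\frac{\Pi(n,d)}{\min\left\{\dfrac{d^2}{n\log^2n},\ \dfrac d{n\log n},\ \dfrac1{\sqrt n}\right\}}\le K_2 .$$
For $d=1$ and all $n\ge2$,
$$\exp\{-1-\sqrt n\log(1+\sqrt n)\}\le\Pi(n,1)\le5\exp\{-\sqrt n\log n/27\}.$$
In particular, $\Pi(n,d_n)=o(n^{-1/2})$ if and only if $d_n=o(\sqrt n\log n)$.

Well above this threshold, the leading constant can also be found. Let $\nu$ be uniform on $\{\pm d^{-1/2}\}^d$, so that each $P_\eta$ has independent coordinates. For $\ell>0$, take
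$$v=\mu_\eta/\|\mu_\eta\|,\qquad\alpha=(\|\mu_\eta\|-\ell)_+.$$
The inequality of Hoeffding (1963) allows $\gamma=e^{-d\ell^2/2}$ in Lemma 2.4. Also,
$$E\alpha^2\ge E\|\mu_\eta\|^2-2\ell E\|\mu_\eta\|\ge\frac1{1+\theta}-\frac{2\ell}{\sqrt{1+\theta}}.$$
With $A=(1+\Pi(n,d))/(1+\sqrt n)^2\le1/n$, the lemma gives
$$A\left\{\frac\theta{1+\theta}+\frac{2\ell}{\sqrt{1+\theta}}\right\}\ge\frac\theta{(1+\theta)(n+\theta)}-12ne^{-d\ell^2/2}.\tag{2.8}$$

For $\theta\ge1$ and $\ell^2=10\log n/d$, this implies
$$nA\ge1-\frac\theta n-\frac{4\ell}{\sqrt\theta}-\frac{24}{n^3}.$$
Choosing $\theta=\max\{1,(n\ell)^{2/3}\}$ gives the inequality in the next theorem. For its last statement, fix $n$, put $\ell=d^{-1/4}$ in (2.8), let $d\to\infty$, and then let $\theta\to0$.

**Theorem 2.4.** For $n\ge5$ and every $d$,
$$\frac{n(1+\Pi(n,d))}{(1+\sqrt n)^2}\ge1-11\left(\frac{\log n}{nd}\right)^{1/3}-\frac2n .$$
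Hence $\sqrt n\,\Pi(n,d_n)\to2$ whenever $d_n/(\sqrt n\log n)\to\infty$. For each fixed $n\ge2$, $\Pi(n,d)$ tends to the value $2/\sqrt n+1/n$ of the sample mean as $d\to\infty$.

In infinite dimensions, the term $o(n^{-1/2})$ in Theorem 2.1 thus cannot be made uniform over compact sets. We have not determined the limit of $\sqrt n\,\Pi(n,d)$ when $d$ is a constant multiple of $\sqrt n\log n$.

## 3. Examples

(1) Suppose that each observation consists of $k$ claim amounts with unknown ranges $[a_i,b_i]$, and that the loss is $\sum w_i(\hat\mu_i-\mu_i)^2$ with positive weights. For the corresponding box,
$$R^2=\sum w_i(b_i-a_i)^2/4.$$
Apply the midrange rule of Theorem 2.2 to each coordinate. Summing the risks shows that the resulting estimator is within the factor $1+5e^{-\sqrt nL/9}$ of minimax on every box, whatever $k$ and the weights may be. The restriction on dimension in Theorem 2.3 therefore disappears if only boxes are considered.

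(2) Suppose that a univariate CDF $F$ is to be estimated under the loss $\int(\hat F-F)^2dW$, where $W$ is a finite measure. Let $a_j$ and $b_j$ be the least and the greatest of the first $j$ observations, and let $\hat F_n$ be the empirical CDF. With the weights (2.6), put
$$F^*(t)=\frac{n\hat F_n(t)+\frac{\sqrt n}2\sum_jp_j\left(I\{a_j\le t\}+I\{b_j\le t\}\right)}{n+\sqrt n}.$$
This is a CDF. For each $t$, it is the midrange rule applied to the indicators $I\{X_i\le t\}$, so its risk is at most
$$\left(1+5e^{-\sqrt nL/9}\right)\frac{W\{t:0<F(t)<1\}}{4(1+\sqrt n)^2}.$$
For distributions on a known interval $[a,b]$, the minimax risk is $W[a,b)/(4(1+\sqrt n)^2)$; see Phadia (1973) and Dykstra (1990). The estimator $F^*$ attains this value up to an exponentially small relative error, without using $a$, $b$ or $W$.

(3) Suppose that claims fall into an unknown number $k$ of categories, and that the probability vector is estimated under unweighted squared error. Here $c(S_j)$ is the uniform distribution on the categories seen among the first $j$ claims, and $\mathscr X$ has type $(k,0)$. By Theorem 2.1, the risk of $\delta^*$ is at most
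$$\frac{1-1/k}{(1+\sqrt n)^2}\left(1+\frac{152k}{nL}\right).$$
The first factor is the minimax risk when the categories are known.

(4) Suppose in Example (1) that all coordinates have the same unknown range $[a,b]$, and that $\mu_1\le\dots\le\mu_k$. Dykstra (1990) shows that this restriction does not change the minimax risk. Weighted isotonic regression is the projection onto a closed convex set containing $\mu$, so it cannot increase the loss. The isotonic regression of the estimator in Example (1) is therefore within the factor $1+5e^{-\sqrt nL/9}$ of minimax for the restricted problem, simultaneously for all $a<b$.

## 4. Acknowledgement

The form of the estimator (2.3) and the characterization of the centre by maximal variance come from Hodges and Lehmann (1950) and Dykstra (1990). Counting the observations whose deletion moves the smallest enclosing ball is the device of backwards analysis, used for this ball by Welzl (1991). The smoothed centre in Lemma 2.3 adapts the functional Steiner point of Sellke (2020). The bound on its movement follows that paper and Bubeck et al. (2020). The linearity of the Bayes rule in Lemma 2.4 is due to Diaconis and Ylvisaker (1979).
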